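\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Poisson}{Poisson}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Sparse Recovery from Poisson Counts:\\
A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Count data are often modeled as independent Poisson variables whose rates are affine in a sparse nonnegative signal. Motamedvaziri, Rohban and Saligrama stated a sample complexity bound for the $\ell_1$ constrained Maximum Likelihood (ML) estimator in this model, under their Restricted Likelihood Perturbation (RLP) condition. That bound does not involve the dimension $p$, and we show that it is false as printed, whichever estimator is used. We give a short proof of the corrected theorem, which carries the necessary factor $\log p$. The proof uses only the Poisson generating function, Markov's inequality and convexity. It also removes a squared logarithm of the signal amplitude, the restriction on the target accuracy, and all dependence on the smallest rate. For amplitudes bounded away from one and error probabilities at most $1/2$, it gives the printed statement on every range of dimension, amplitude and error probability on which that statement is true.
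\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper concerns the estimation of a sparse vector $w^*\in\mathbb{R}_+^p$ from independent counts
\[
y_i\sim\Poisson(\lambda_{0,i}+a_i^{\top}w^*),\qquad i=1,\dots,n.
\]
The background rates $\lambda_{0,i}$ and the sensing matrix $A=[a_1,\dots,a_n]^{\top}$ are known, and $p$ may far exceed $n$. The estimator $\widehat w$ maximizes the likelihood over nonnegative vectors of $\ell_1$ norm at most $s$.

The main theorem of Motamedvaziri, Rohban and Saligrama \cite[Theorem~1]{MRS} assumes bounded matrix entries, bounded background rates and an RLP constant $\beta$. It asserts that, for small enough $\epsilon$,
\[
n\ \ge\ \frac{c_1\,s\log^2(s)\log(2/\eta)}{\beta^2\epsilon^4}
\]
measurements give $\Pr\{\|\widehat w-w^*\|_2\ge\epsilon\}\le\eta$.

\emph{With universal constants this assertion is false}, so it cannot be proved word for word. The faulty step is in the proof of \cite[Lemma~2]{MRS}. There a sum of residuals $y_i-\E y_i$, weighted by logarithms of rates, is bounded by the largest weight times the absolute value of the unweighted sum. Residuals have both signs: for residuals $(1,-1)$ the unweighted sum vanishes and the weighted one need not. This step discards a supremum over $w$, and with it the dependence on $p$.

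Theorem~\ref{thm:main} below shows that, for every $\epsilon>0$, it is enough to have
\[
n\ \ge\ \frac{2^{12}\,\lmax\log((p+1)/\eta)}{\beta^2\epsilon^4},
\]
where $\lmax=\mathcal{O}(s)$ bounds the rates. Theorem~\ref{thm:lower} shows that the order $s\log p/(\beta^2\epsilon^4)$ is necessary in the worst case. Together they determine when the printed statement holds (Corollary~\ref{cor:iff}).

The proof of Theorem~\ref{thm:main} is one union bound followed by one averaging step. It needs no Bernstein inequality, moment estimate, symmetrization or contraction, because it never shows that the likelihood is uniformly close to its mean. Counts are nonnegative, so it is enough to approximate the logarithm of each rate \emph{from above}. A sample mean does this on average once one of its terms is replaced by the largest possible value.

Section~\ref{PS} fixes the setting and Section~\ref{OA} states the results. Section~\ref{SK} outlines the arguments, and Section~\ref{AP} gives complete proofs.

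\subsection{Related Work}
For the same model, the sequel \cite{RMS} states a faster rate under a restricted eigenvalue condition in place of RLP, again with no dependence on $p$. Moore and Davenport \cite{MD} analyze Poisson ML estimation through strong convexity. They remove the dependence on the ratio of the largest to the smallest rate by adding artificial counts, and their sparse guarantee does not cover the convex $\ell_1$ constraint. Under flux preserving constraints, Raginsky et al.\ \cite{RWHM} bound the risk of penalized ML over a countable set, and Jiang et al.\ \cite{JRW} prove minimax lower bounds. We know of no earlier valid proof of the RLP theorem.

The closest results concern mixture weights in density estimation. Li and Barron \cite{LB} approximate the log-likelihood of a mixture to order $1/m$ with $m$ components. Rakhlin et al.\ \cite{RPM} and Dalalyan and Sebbar \cite{DS} analyze the ML estimator with empirical process tools. In particular, \cite[Proposition~1]{DS} has the same dependence on $n$ and $p$ as Theorem~\ref{thm:main}. Its constant grows with the cube of the ratio between the upper and lower bounds on the densities, and a factor of that kind would spoil the dependence on $s$ needed here. Compton et al.\ \cite{CLMQZ} allow unbounded ratios, with a different estimator and a rate linear in the number of components.

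Our proof combines known ideas. Approximating a point of a convex hull by sampling vertices is Maurey's method \cite{Pisier}. Markov's inequality for the square root of a likelihood ratio is classical \cite{WS}, and its Poisson form underlies \cite{RWHM}. Barron et al.\ \cite{BHLL} combined these two devices to study $\ell_1$ penalized likelihood. Passing to the midpoint of the estimate and the truth is a standard step for convex models \cite{vdG}. For binary variables, Lemma~\ref{lem:pad} is the familiar calculation for Laplace's add-one rule, and the proof by exchangeability comes from that setting; see, e.g., \cite{Catoni}. What we add is the use of the add-one rule inside Maurey's method, which removes the need for any Lipschitz or curvature bound on the logarithm.

\subsection{Applications}
The examples in \cite{MRS} are web traffic, where $A$ is nonnegative, and fluorescence quenching, where $A$ has negative entries. We state the results for nonnegative $A$. The proof of Theorem~\ref{thm:main} applies unchanged to signed $A$, provided all feasible rates are nonnegative and $\lmax$ is an upper bound for them.

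\section{Problem Setup}\label{PS}
\subsection{Notation}
Logarithms are natural. We take $a_{i,j}\ge0$ and $\lambda_{0,i}\ge0$, and write
\begin{itemize}
\item $\Theta_s:=\{w\in\mathbb{R}_+^p:\|w\|_1\le s\}$, the simplex with the $p+1$ vertices $0,se_1,\dots,se_p$;
\item $\Gamma_k:=\{w\in\mathbb{R}_+^p:\|w\|_0\le k\}$;
\item $\lambda_{w,i}:=\lambda_{0,i}+a_i^{\top}w$, and $\lambda_i:=\lambda_{w^*,i}$ for the true rates;
\item $a_{\max}:=\max_{i,j}a_{i,j}$ and $\lambda_0:=\max_i\lambda_{0,i}$;
\item $\lmax:=\lambda_0+sa_{\max}$ and $\lmin:=\min_i\lambda_i$.
\end{itemize}
Thus $0\le\lambda_{w,i}\le\lmax$ on $\Theta_s$. The error probability, called $e$ in \cite{MRS}, is called $\eta$ here.

\subsection{Problem Formulation}
The matrix $A$ and the signal $w^*\in\Gamma_k\cap\Theta_s$ are fixed, and the counts $y_i\sim\Poisson(\lambda_i)$ are independent. As in \cite[Theorem~1]{MRS}, the true rates are positive. The question is how large $n$ must be for the $\ell_2$ error to fall below $\epsilon$ with probability $1-\eta$.

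\subsection{Regularized Maximum Likelihood}
The estimator is any minimizer
\[
\widehat w\in\argmin_{w\in\Theta_s}Q(w),\qquad
Q(w):=\frac1n\sum_{i=1}^n\bigl(\lambda_{w,i}-y_i\log\lambda_{w,i}\bigr).
\]
Here $0\log0=0$, and $Q(w)=+\infty$ if a zero rate meets a positive count. The function $Q$ is convex and lower semicontinuous, so a minimizer exists. Its mean $\overline Q(w):=\E Q(w)$ satisfies
\begin{equation}\label{eq:KL}
\overline Q(w)-\overline Q(w^*)=\frac1n\sum_{i=1}^n\phi(\lambda_i,\lambda_{w,i}),
\qquad \phi(\lambda,\mu):=\mu-\lambda+\lambda\log\frac{\lambda}{\mu}.
\end{equation}

\section{Main Results}\label{OA}
\subsection{Restricted Likelihood Perturbation}
\begin{definition}[\cite{MRS}]
The condition $RLP(A,\beta)$, with $\beta=\beta_{s,k}>0$, means that
\begin{equation}\label{eq:RLP}
\overline Q(w)-\overline Q(w^*)\ge\beta\|w-w^*\|_2^2
\end{equation}
for all $w\in\Theta_s$ and $w^*\in\Gamma_k\cap\Theta_s$.
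\end{definition}

\begin{theorem}\label{thm:main}
Assume $RLP(A,\beta)$ and let $0<\eta<1$. With probability at least $1-\eta$,
\begin{equation}\label{eq:main}
\beta\,\|\widehat w-w^*\|_2^2<64\sqrt{\frac{\lmax\log((p+1)/\eta)}{n}}.
\end{equation}
Consequently, for every $\epsilon>0$,
\[
n\ge\frac{2^{12}\lmax\log((p+1)/\eta)}{\beta^2\epsilon^4}
\quad\Longrightarrow\quad
\Pr\{\|\widehat w-w^*\|_2\ge\epsilon\}\le\eta .
\]
\end{theorem}

For comparison, here is \cite[Theorem~1]{MRS}, with its $\mathcal{O}(1)$ bounds named $B$.

\medskip\noindent
{\bf Statement (P).} \emph{If $RLP(A,\beta)$ holds, $\lambda_0\le B$, $a_{\max}\le B$, and}
\begin{equation}\label{eq:P}
n\ge\frac{c_1s\log^2(s)\log(2/\eta)}{\beta^2\epsilon^4},
\qquad
0<\epsilon\le\sqrt{\frac{c_2\lmin\log s}{\beta\max(c',\sqrt s)}},
\end{equation}
\emph{then $\Pr\{\|\widehat w-w^*\|_2\ge\epsilon\}\le\eta$.}

\medskip
The second condition in \eqref{eq:P} forces $s>1$. For such $s$ put
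\[
\rho(p,s,\eta):=\frac{\log((p+1)/\eta)}{\log^2(s)\log(2/\eta)}.
\]

\begin{corollary}\label{cor:printed}
Statement (P) holds whenever $c_1\ge2^{13}B\,\rho(p,s,\eta)$, even without the upper bound on $\epsilon$.
\end{corollary}

\noindent
{\bf Remark:} The derivation in \cite{MRS} replaces $\log\lmax$ by a constant multiple of $\log s$, so it presupposes $s\ge s_0$ for some fixed $s_0>1$. In that range $\rho$ is bounded if $p$ is bounded, or if $\eta\le1/p$, or if $\log^2s\ge\log p$. For arbitrary $p$, (P) becomes true once $\log(2/\eta)$ is replaced by $\log((p+1)/\eta)$.

\medskip\noindent
{\it Relationship to Restricted Eigenvalue Condition:}
The condition $RE(A,\gamma_k)$ requires $\|Au\|_2^2/n\ge\gamma_k\|u\|_2^2$ whenever $\|u_{S^c}\|_1\le\|u_S\|_1$ for some index set $S$ with $|S|\le k$.

\begin{corollary}\label{cor:RE}
If $RE(A,\gamma_k)$ holds and $\|w^*\|_1=s$, then with probability at least $1-\eta$,
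\[
\|\widehat w-w^*\|_2^2<\frac{128\,\lmax^{3/2}}{\gamma_k}\sqrt{\frac{\log((p+1)/\eta)}{n}}.
\]
\end{corollary}

\subsection{Random Design}
A design built from random signs shows that the factor $\log p$ belongs to the problem itself.

\begin{theorem}\label{thm:lower}
For each $\tau>0$ there is a constant $C_\tau$ with the following property. Let $s\ge1$, $p\ge C_\tau s^2$ and $\lambda_{0,i}=1$. Then there are $n,k,\beta,\epsilon$ and $A\in\{1/3,1\}^{n\times p}$ such that $RLP(A,\beta)$ holds,
\[
n\ge2^{-28}\,\frac{s\log p}{\beta^2\epsilon^4},\qquad 0<\beta\epsilon^2\le\tau,
\]
and every estimator $\widetilde w$ has $\Pr\{\|\widetilde w-w^*\|_2\ge\epsilon\}>1/2$ for some $w^*\in\Gamma_k$ with $\|w^*\|_1=s$.
\end{theorem}

\begin{corollary}\label{cor:iff}
Fix $s_0>1$ and $B\ge1$, and let $\mathcal T$ be any set of triples $(p,s,\eta)$ with $s\ge s_0$ and $0<\eta\le1/2$. Statement (P) holds throughout $\mathcal T$ with a single choice of positive constants $c_1,c_2,c'$ if and only if $\rho$ is bounded on $\mathcal T$.
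\end{corollary}

\noindent
{\bf Remark:} Taking $s=2$, $\eta=1/2$ and $p\to\infty$ refutes (P) with universal constants. In this example $k$ and $\epsilon$ stay fixed, $n\to\infty$, and the matrices satisfy $RE(A,1/288)$. Hence \cite[Theorem~1]{RMS}, as stated in the cited preprint, also needs a dependence on $p$.

\section{Proof Sketch}\label{SK}
\subsection{Restricted Likelihood Perturbation}
Markov's inequality controls the log-likelihood ratio at any fixed vector of rates, and hence on any finite family of them. The following lemma carries this control to the whole simplex.

\begin{lemma}\label{lem:pad}
Let $X_1,\dots,X_m$ be i.i.d.\ with values in $[0,b]$ and mean $\mu>0$, and let $\nu:=(X_1+\dots+X_{m-1}+b)/m$. Then
\[
\E\nu\le\mu+\frac bm\qquad\text{and}\qquad\E\log\nu\ge\log\mu .
\]
\end{lemma}

The lemma is proved in Section~\ref{AP}. We apply it to the rates at random vertices of $\Theta_s$ with mean $w$, taking $b=\lmax$. On average the data term $\sum_iy_i\log\lambda_{w,i}$ can only increase, whatever the counts are, while each rate increases by at most $\lmax/m$. There are $(p+1)^{m-1}$ possible samples, so the union bound costs about $m\log(p)/n$ per measurement. Balancing the two costs gives \eqref{eq:main}.

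\subsection{Random Design}
For fixed $s$ and $k$, a shifted sign matrix with order $\log p$ rows already satisfies RLP with a constant independent of $p$. If $k$ is a large multiple of $s$, each count carries so little information that these rows cannot locate the support. This argument plays no part in the proof of Theorem~\ref{thm:main}.

\section{Conclusions}
The RLP condition does control the sample complexity of the constrained Poisson ML estimator, with the dependence on $\beta$ and $\epsilon$ proposed in \cite{MRS}. The factor $\log^2s$ and the restriction involving $\lmin$ are unnecessary, while a factor $\log p$ is unavoidable. Vertex sampling with one padded term reduces the proof to Markov's inequality on a finite set.

\section{Appendix A}\label{AP}
\subsection{Useful Bounds}
Let $\mu\ge\lambda/2>0$ and $t=\sqrt{\lambda/\mu}\le\sqrt2$. Since $\log t\le t-1$,
\begin{equation}\label{eq:up}
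\phi(\lambda,\mu)=\mu(1-t^2+2t^2\log t)\le\mu(1-t)^2(1+2t)\le4\bigl(\sqrt\mu-\sqrt\lambda\bigr)^2 .
\end{equation}
The next bound is needed only for Theorem~\ref{thm:lower} and Corollary~\ref{cor:RE}. For $\lambda,\mu\le\lmax$ we have $\phi(\lambda,\mu)=\int_\lambda^\mu\frac{x-\lambda}{x}\,dx\ge(\mu-\lambda)^2/(2\lmax)$. Hence, for $w\in\Theta_s$,
\begin{equation}\label{eq:low}
\overline Q(w)-\overline Q(w^*)\ge\frac{\|A(w-w^*)\|_2^2}{2n\lmax}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:pad}}
The first claim is immediate. For the second, use independence, then $X_m\le b$, then symmetry (with $0/0=0$):
\[
\E\log\frac\mu\nu\le\E\frac{\mu}{\nu}-1=\E\frac{X_m}{\nu}-1
\le m\,\E\frac{X_m}{X_1+\dots+X_m}-1\le0.\qquad\square
\]

\subsection{Proof of Theorem \ref{thm:main}}
Put $L=\log((p+1)/\eta)$ and $m=\lceil\sqrt{n\lmax/L}\,\rceil$. Let $w=(\widehat w+w^*)/2\in\Theta_s$ and $\mu_i=\lambda_{w,i}$. Then $\mu_i\ge\lambda_i/2$, and $Q(w)\le Q(w^*)$ by convexity. We claim that, with probability at least $1-\eta$,
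\begin{equation}\label{eq:H}
H:=\frac1n\sum_{i=1}^n\bigl(\sqrt{\mu_i}-\sqrt{\lambda_i}\bigr)^2\le\frac{2\lmax}{m}+\frac{2(m-1)L}{n}.
\end{equation}
This proves the theorem, because \eqref{eq:RLP}, \eqref{eq:KL}, \eqref{eq:up} and the choice of $m$ then give
\[
\frac\beta4\|\widehat w-w^*\|_2^2\le\overline Q(w)-\overline Q(w^*)\le4H<16\sqrt{\lmax L/n}.
\]
Since $H\le\lmax$ always, we may assume $m\ge2$ in proving \eqref{eq:H}.

\emph{Union bound.} For each tuple $v=(v_1,\dots,v_{m-1})$ of vertices of $\Theta_s$, set
\[
\nu_i(v)=\frac{\lambda_{v_1,i}+\dots+\lambda_{v_{m-1},i}+\lmax}{m}.
\]
Apply $\E\,t^{y_i}=e^{\lambda_i(t-1)}$ with $t=\sqrt{\nu_i(v)/\lambda_i}$. By independence and Markov's inequality, the bound
\begin{equation}\label{eq:union}
\sum_iy_i\log\frac{\nu_i(v)}{\lambda_i}\le2\sum_i\Bigl(\sqrt{\lambda_i\nu_i(v)}-\lambda_i\Bigr)+2(m-1)L
\end{equation}
fails with probability at most $e^{-(m-1)L}$. It therefore holds for all $(p+1)^{m-1}$ tuples at once, except with probability at most $\eta^{m-1}\le\eta$.

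\emph{Averaging.} Fix counts $y$ for which \eqref{eq:union} holds for every $v$. This fixes $w$. Draw $v_1,\dots,v_{m-1}$ independently from a distribution on the vertices with mean $w$, so that $\lambda_{v_j,i}\in[0,\lmax]$ has mean $\mu_i$. Then
\begin{align*}
\sum_i(\mu_i-\lambda_i)
&\le\sum_iy_i\log\frac{\mu_i}{\lambda_i}\\
&\le2\sum_i\Bigl(\sqrt{\lambda_i(\mu_i+\lmax/m)}-\lambda_i\Bigr)+2(m-1)L\\
&\le2\sum_i\Bigl(\sqrt{\lambda_i\mu_i}-\lambda_i\Bigr)+\frac{2n\lmax}{m}+2(m-1)L .
\end{align*}
The first line is $Q(w)\le Q(w^*)$. The second follows by averaging \eqref{eq:union} over $v$, using Lemma~\ref{lem:pad}, $y_i\ge0$ and concavity of the square root. The third uses $\sqrt{\mu+x}\le\sqrt\mu+x/(2\sqrt\mu)$ and $\lambda_i\le2\mu_i$. Moving the last sum to the left gives \eqref{eq:H}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}
We use one published fact, the restricted isometry property of random sign matrices \cite[Lemma~5.1 and Theorem~5.2]{BDDW}. There is a universal $C_0\ge1$ such that, for integers $p\ge2$, $1\le r\le p/2$ and $d\ge C_0r\log p$, some $\Phi\in\{\pm1\}^{d\times p}$ satisfies
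\begin{equation}\label{eq:RIP}
\tfrac12\|z\|_2\le d^{-1/2}\|\Phi z\|_2\le\tfrac32\|z\|_2\qquad\text{whenever }\|z\|_0\le r.
\end{equation}

\emph{Construction.} Let $K=\max(4096C_0,1/\tau)$ and $C_\tau=(512K)^2$, and set
\[
k=\lceil Ks\rceil,\quad r=256k,\quad d=\Bigl\lfloor\frac{k^2\log p}{8s}\Bigr\rfloor,\quad n=2d,\quad
\beta=\frac1{1152s},\quad\epsilon^2=\frac{s^2}{4k}.
\]
Then $p\ge r^2$ and $d\ge k^2\log p/(16s)\ge C_0r\log p$, so a matrix $\Phi$ satisfying \eqref{eq:RIP} exists. Also $\beta\epsilon^2=s/(4608k)\le\tau$ and
\[
n\beta^2\epsilon^4\ge\frac{s\log p}{8\cdot4608^2}\ge2^{-28}s\log p.
\]
As in \cite{RWHM}, we shift the signs to obtain a nonnegative design. With $J$ the $d\times p$ all-ones matrix, let
\[
A=\frac13\begin{pmatrix}2J+\Phi\\2J-\Phi\end{pmatrix}.
\]

\emph{The RLP condition.} Let $u=w-w^*$ with $w\in\Theta_s$ and $w^*\in\Gamma_k\cap\Theta_s$, and put $\sigma=\sum_ju_j$. At most $k$ entries of $u$ are negative, so
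\begin{equation}\label{eq:cone}
\|u\|_1\le|\sigma|+2\sqrt k\,\|u\|_2 .
\end{equation}
Following \cite{CRT}, sort the coordinates by decreasing $|u_j|$ and split them into consecutive blocks $T_0,T_1,\dots$ of size $r$, the last possibly shorter. Since $\|u_{T_j}\|_2\le\|u_{T_{j-1}}\|_1/\sqrt r$, we have $\sum_{j\ge1}\|u_{T_j}\|_2\le\|u\|_1/\sqrt r$. By \eqref{eq:RIP} and \eqref{eq:cone},
\[
\frac{\|\Phi u\|_2}{\sqrt d}\ge\frac12\|u_{T_0}\|_2-\frac32\sum_{j\ge1}\|u_{T_j}\|_2
\ge\frac{\|u\|_2}2-\frac{2\|u\|_1}{\sqrt r}\ge\frac{\|u\|_2}4-\frac{|\sigma|}8 .
\]
Therefore
\[
\frac{\|u\|_2^2}{16}\le2\Bigl(\frac{\|\Phi u\|_2^2}{d}+4\sigma^2\Bigr)=\frac{18\,\|Au\|_2^2}{n}.
\]
Since $\lmax\le2s$, \eqref{eq:low} now gives $RLP(A,\beta)$. Every vector in the RE cone also satisfies \eqref{eq:cone}, so $RE(A,1/288)$ holds too.

\emph{A hard family of signals.} Take $k$ disjoint groups of $q=\lfloor p/k\rfloor$ coordinates, and note that $q\ge\sqrt p\ge256$. Let $\mathcal W$ consist of the $q^k$ vectors that have one entry $s/k$ in each group and are zero elsewhere. Two members that differ in $h$ groups are at squared distance $2hs^2/k^2$. If both lie in one open ball of radius $\epsilon$, then $h<k/2$. Such a ball therefore contains at most $2^kq^{k/2}$ members.

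Fix an estimator $\widetilde w$ and let $E_w=\{\|\widetilde w-w\|_2<\epsilon\}$. Let $P_w$ be the law of the counts under the signal $w$, and let $\overline P$ be the law of $n$ independent Poisson counts of mean $\bar\lambda=1+2s/3$. At most $2^kq^{k/2}$ of the events $E_w$, $w\in\mathcal W$, occur at once. Hence some $w\in\mathcal W$ has $\overline P(E_w)\le2^kq^{-k/2}$.

The differences $\lambda_{w,i}-\bar\lambda$ are the entries of $\pm\Phi w/3$. By \eqref{eq:RIP} their squares sum to at most $ds^2/(2k)$. The Poisson generating function then gives
\[
\E_{\overline P}\Bigl[\Bigl(\frac{dP_w}{d\overline P}\Bigr)^2\Bigr]
=\exp\Bigl(\sum_i\frac{(\lambda_{w,i}-\bar\lambda)^2}{\bar\lambda}\Bigr)
\le e^{ds/k}\le p^{k/8}\le q^{k/4}.
\]
By the Cauchy--Schwarz inequality, $P_w(E_w)^2\le(2q^{-1/4})^k\le2^{-k}<1/4$. Taking $w^*=w$ completes the proof. \hfill$\square$

\subsection{Proofs of the Corollaries}
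\emph{Corollary~\ref{cor:printed}.} For $s>1$ we have $\lmax\le2Bs$. The first condition in \eqref{eq:P} thus implies the sample size condition of Theorem~\ref{thm:main}. \hfill$\square$

\emph{Corollary~\ref{cor:RE}.} Let $S$ be the support of $w^*$, and let $u=w-w^*$ with $w\in\Theta_s$. Since $u_{S^c}\ge0$ and $\sum_ju_j\le0$, we have $\|u_{S^c}\|_1\le\|u_S\|_1$. By \eqref{eq:low}, inequality \eqref{eq:RLP} holds at this $w^*$ with $\beta=\gamma_k/(2\lmax)$. The proof of Theorem~\ref{thm:main} uses \eqref{eq:RLP} only at the true signal, so \eqref{eq:main} applies. \hfill$\square$

\emph{Corollary~\ref{cor:iff}.} If $\rho$ is bounded, apply Corollary~\ref{cor:printed}. Suppose $\rho$ is unbounded on $\mathcal T$, and let $c_1,c_2,c'>0$ be given. Put
\[
\tau=\inf_{s\ge s_0}\frac{c_2\,s\log s}{3\max(c',\sqrt s)}>0,\qquad
R(p,s,\eta)=\frac{\log p}{\log^2(s)\log(2/\eta)}.
\]
Since $\rho\le R+1/\log^2s_0$, the ratio $R$ is also unbounded on $\mathcal T$. Moreover $\log p\ge R\log^2s$, because $\eta\le1/2$. A triple in $\mathcal T$ with $R$ large enough therefore has both $R\ge2^{28}c_1$ and $p\ge C_\tau s^2$.

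Apply Theorem~\ref{thm:lower} to this triple with $\widetilde w=\widehat w$. The first condition in \eqref{eq:P} holds because $R\ge2^{28}c_1$. The second holds because $\lmin\ge s/3$ and $\beta\epsilon^2\le\tau$. Yet the error probability exceeds $1/2\ge\eta$, so (P) fails. \hfill$\square$

\begin{thebibliography}{16}

\bibitem{MRS}
D.~Motamedvaziri, M.~H. Rohban, and V.~Saligrama, ``Sparse signal recovery under Poisson statistics,'' arXiv:1307.4666, 2013.

\bibitem{RMS}
M.~H. Rohban, D.~Motamedvaziri, and V.~Saligrama, ``Minimax optimal sparse signal recovery with Poisson statistics,'' arXiv:1501.05200, 2015.

\bibitem{MD}
M.~G. Moore and M.~A. Davenport, ``Estimation of Poisson arrival processes under linear models,'' arXiv:1803.00980, 2018.

\bibitem{RWHM}
M.~Raginsky, R.~M. Willett, Z.~T. Harmany, and R.~F. Marcia, ``Compressed sensing performance bounds under Poisson noise,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~8, pp.~3990--4002, 2010.

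\bibitem{JRW}
X.~Jiang, G.~Raskutti, and R.~Willett, ``Minimax optimal rates for Poisson inverse problems with physical constraints,'' arXiv:1403.6532, 2014.

\bibitem{LB}
J.~Q. Li and A.~R. Barron, ``Mixture density estimation,'' in \emph{Advances in Neural Information Processing Systems 12}, 1999, pp.~279--285.

\bibitem{RPM}
A.~Rakhlin, D.~Panchenko, and S.~Mukherjee, ``Risk bounds for mixture density estimation,'' \emph{ESAIM Probab. Stat.}, vol.~9, pp.~220--229, 2005.

\bibitem{DS}
A.~S. Dalalyan and M.~Sebbar, ``Optimal Kullback--Leibler aggregation in mixture density estimation by maximum likelihood,'' arXiv:1701.05009, 2017.

\bibitem{CLMQZ}
S.~Compton, G.~Lugosi, J.~Mourtada, J.~Qian, and N.~Zhivotovskiy, ``Ratio covers of convex sets and optimal mixture density estimation,'' arXiv:2602.16142, 2026.

\bibitem{Pisier}
G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' in \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Exp.~V, \'Ecole Polytechnique, 1981.

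\bibitem{WS}
W.~H. Wong and X.~Shen, ``Probability inequalities for likelihood ratios and convergence rates of sieve MLEs,'' \emph{Ann. Statist.}, vol.~23, pp.~339--362, 1995.

\bibitem{BHLL}
A.~R. Barron, C.~Huang, J.~Q. Li, and X.~Luo, ``The MDL principle, penalized likelihoods, and statistical risk,'' in \emph{Festschrift in Honor of Jorma Rissanen}, Tampere, 2008.

\bibitem{vdG}
S.~van~de Geer, ``Hellinger-consistency of certain nonparametric maximum likelihood estimators,'' \emph{Ann. Statist.}, vol.~21, pp.~14--44, 1993.

\bibitem{Catoni}
O.~Catoni, \emph{Statistical Learning Theory and Stochastic Optimization}, Lecture Notes in Mathematics, vol.~1851. Springer, 2004.

\bibitem{BDDW}
R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin, ``A simple proof of the restricted isometry property for random matrices,'' \emph{Constr. Approx.}, vol.~28, pp.~253--263, 2008.

\bibitem{CRT}
E.~J. Cand\`es, J.~K. Romberg, and T.~Tao, ``Stable signal recovery from incomplete and inaccurate measurements,'' \emph{Comm. Pure Appl. Math.}, vol.~59, pp.~1207--1223, 2006.

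\end{thebibliography}
\end{document}
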